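\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corol}{Corollary}
\newtheorem{example}{Example}

\newcommand{\nc}{\mathrel{|\!\!\sim}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Mod}{\operatorname{Mod}}
\newcommand{\Th}{\operatorname{Th}}
\newcommand{\DA}{\mathsf{DA}}
\newcommand{\Pt}{\boldsymbol{\Pi}^0_3}
\newcommand{\St}{\boldsymbol{\Sigma}^0_3}
\newcommand{\res}{{\upharpoonright}}

\title{Representability by default assumptions in classical propositional
logic: postulates, a dialogue game, and exact complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which forms of nonmonotonic consequence are generated by a set of
default assumptions or, equivalently, by an adaptive logic with classical core
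logic and the minimal abnormality strategy. The language is propositional with
countably infinitely many atoms, and no auxiliary atoms are allowed. Operations
on arbitrary premise sets are characterised by four infinitary postulates.
Relations with single premises are characterised by an infinite dialogue game.
The latter characterisation has optimal complexity: the representable relations
form a complete set for the class $\Game\Pt$ defined by games with
$F_{\sigma\delta}$ winning conditions. The lower bound already holds for
relations that have both a smooth preferential model and a presentation in
assumption-based argumentation under sceptical stable semantics. In contrast, a
framework with finitely many named assumptions over classical logic is, under
this semantics, representable exactly when it satisfies Or, Cautious
Monotonicity and Consistency Preservation.
\end{abstract}

\section{Introduction}

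Several traditions in nonmonotonic logic share one construction. A set of
plausible assumptions is fixed, and a conclusion is accepted if it follows from
the premises together with each maximal set of assumptions consistent with
them. This is sceptical inference in Poole systems without constraints
\cite{poole}, Makinson's default-assumption consequence \cite{bridges} and, by
\cite{vdp}, the minimal abnormality strategy of adaptive logics (in short, ALs)
\cite{batens}. Heyninck and Stra{\ss}er \cite{hs} use it to connect formal
argumentation with preferential semantics \cite{klm}. They translate ALs into
assumption-based argumentation (in short, ABA) \cite{bdkt}, translate a
fragment of ABA back, and observe that ALs make up a proper subclass of the
preferential systems.

Such a comparison raises the question of where the boundary of this subclass
lies. Given only what follows from what, when is there a set of assumptions
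that accounts for these inferences?

Necessary conditions are well known. Default-assumption consequence is
cumulative, distributive and consistency preserving \cite{patterns,fl}. For
finite languages Freund \cite{freund} gave the full answer: every relation
defined by a strict partial order on the set of valuations comes from a Poole
system. In an infinite language most sets of valuations are not defined by
formulas, and this is no longer true. We know of no published characterisation
for that case. Related work concerns the representability of families of
extensions in default logic \cite{mtt}, obstacles to characterising
preferential structures that do not preserve definability \cite{schlechta}, and
the complexity of the consequence sets of a fixed AL \cite{verdee}.

We answer the question for classical propositional logic with countably
infinitely many atoms, where the assumptions have to be formulas of the given
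language. The answer depends on which inferences are given.
\begin{itemize}
\item If the consequences of \emph{all premise sets} are given, four postulates
are necessary and sufficient, and there is a largest representing set of
assumptions (Theorem~\ref{thm:post}).
\item If only the consequences of \emph{single formulas} are given, as in
\cite{klm}, then representability amounts to three elementary conditions and
the existence of a winning strategy in a dialogue (Theorem~\ref{thm:dial}).
\item Every infinite game with a winning condition of the same Borel class as
that of the dialogue can be encoded in such a relation. The representable
relations thus form a $\Game\Pt$-complete set (Theorem~\ref{thm:main}). This is
our main result.
\item For ABA with named assumptions over classical logic and sceptical stable
semantics, three familiar rules decide representability if there are finitely
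many assumptions. With infinitely many assumptions the full lower bound
applies, even to frameworks with a smooth preferential model
(Theorem~\ref{thm:aba}).
\end{itemize}
The definition of representability gives only a $\boldsymbol{\Sigma}^1_2$ upper
bound. By Theorem~\ref{thm:main} the true complexity lies inside
$\boldsymbol{\Delta}^1_2$, but beyond both the analytic and the coanalytic
sets.

Sections~\ref{sec:da}--\ref{sec:games} introduce default assumptions, ABA and
infinite games. Sections~\ref{sec:post}--\ref{sec:abaal} prove the four
theorems in turn.

\section{Default Assumptions and Adaptive Logics}\label{sec:da}

Let $\Lc$ be the language of classical propositional logic with countably
infinitely many atoms, and let $W$ be the Cantor space of its valuations. We
identify a formula with its set of models. Formulas are then the clopen subsets
of $W$, and the sets $\Mod(\Gamma)$ for $\Gamma\subseteq\Lc$ are the closed
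subsets. We write $\Th(F)$ for the set of formulas true throughout $F$.

\begin{definition}
Where $\Gamma,\Delta\subseteq\Lc$, let $A\in C_\Delta(\Gamma)$ iff
$\Gamma\cup\Theta\vdash A$ for every $\Theta\subseteq\Delta$ that is maximal
among the subsets of $\Delta$ consistent with $\Gamma$. We call $C_\Delta$ a
\emph{default-assumption operation}. A relation
${\nc}\subseteq\Lc\times\Lc$ is \emph{represented by} $\Delta$ if $A\nc B$ is
equivalent to $B\in C_\Delta(\{A\})$ for all $A,B$. We write $\DA$ for the set
of relations that are represented by some $\Delta\subseteq\Lc$.
\end{definition}

By \cite{vdp} (see also \cite[Theorem~5]{hs}), $C_\Delta$ is the consequence
operation of the AL with classical core logic, abnormalities
$\{\neg D\mid D\in\Delta\}$ and the minimal abnormality strategy. As in
\cite{hs}, any set of formulas may serve as the set of abnormalities.

Given a relation $\prec$ on $W$, a point of $F\subseteq W$ is \emph{minimal in}
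$F$ if it has no $\prec$-predecessor in $F$. We write $\min F$ for the set of
these points. A strict partial order is \emph{smooth} if, for every closed $F$,
every point of $F\setminus\min F$ has a predecessor in $\min F$. It
\emph{induces} the operation $\Gamma\mapsto\Th(\min\Mod(\Gamma))$ and the
relation $\{(A,B)\mid\min A\subseteq B\}$. For a preorder $\le$, minimality
refers to its strict part $<$, and $x,y$ are \emph{equivalent} if
$x\le y\le x$.

\begin{definition}
Let $x\le_\Delta y$ iff every member of $\Delta$ that is true at $y$ is true at
$x$. Preorders of the form $\le_\Delta$ are called \emph{default orders}.
\end{definition}

The next fact is standard. Item~3 says that default orders are the preorders
with Priestley's separation property \cite{priestley}.

\begin{fact}\label{fact:order}
\begin{enumerate}
\item $\le_\Delta$ is closed in $W\times W$. Its strict part is smooth and
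induces $C_\Delta$.
\item If $K,U$ are closed and no point of $U$ is $\le_\Delta$ a point of $K$,
there is a clopen down-set $D$ with $K\subseteq D$ and $D\cap U=\emptyset$.
\item A preorder is a default order iff each set
${\downarrow}y=\{x\mid x\le y\}$ is an intersection of clopen down-sets.
\end{enumerate}
\end{fact}
\begin{proof}
Ad 1. The complement of $\le_\Delta$ is the union of the sets
$(W\setminus D)\times D$ for $D\in\Delta$. By compactness, each subset of
$\Delta$ consistent with $\Gamma$ extends to a maximal one. The minimal models
of $\Gamma$ are exactly the models of the sets $\Gamma\cup\Theta$ with $\Theta$
maximal.

Ad 2. By compactness of $U$, each $y\in K$ lies in a finite intersection of
members of $\Delta$ that misses $U$. Finitely many of these intersections cover
$K$.

Ad 3. Necessity is immediate. For sufficiency let $\Delta$ consist of all
clopen down-sets.
\end{proof}

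\begin{fact}\label{fact:dom}
Let $\nc$ be induced by a smooth order and let $U,V$ be formulas. Then
$U\vee V\nc\neg V$ iff every point of $V$ has a predecessor in $U$.
\end{fact}
\begin{proof}
If $\min(U\cup V)$ misses $V$, then by smoothness each point of $V$ has a
predecessor in $\min(U\cup V)\subseteq U$. The converse is immediate.
\end{proof}

\section{Assumption-Based Argumentation}\label{sec:aba}

We consider ABA frameworks \cite{bdkt} over classical logic in which the
assumptions are names of formulas. Names are used in a similar way for
defeasible rules in \cite[Section~7]{hs}.

\begin{definition}
A \emph{named framework} is given by a nonempty countable family
$(A_i,B_i)_{i\in I}$ of pairs of formulas. Its assumptions are new symbols
$n_i$, the contrary of $n_i$ is $B_i$, and its rules are the classically valid
rules over $\Lc$ together with the rules $n_i\rightarrow A_i$. Premises and
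conclusions are taken from $\Lc$.
\end{definition}

No rule derives an assumption. Hence $\{n_j\mid j\in J\}$ is \emph{stable} for
the premise set $\Gamma$ iff
\[
J=\{i\in I\mid\Gamma\cup\{A_j\mid j\in J\}\nvdash B_i\}.
\]
The \emph{sceptical stable consequences} of $\Gamma$ are the formulas that
follow from $\Gamma\cup\{A_j\mid j\in J\}$ for every such $J$.

These frameworks can be described on the level of valuations. Let $xRy$ iff,
for all $i$, $y\notin B_i$ implies $x\in A_i$. Write $R(x)=\{y\mid xRy\}$. A
\emph{kernel} of $F\subseteq W$ is a set $E$ with
$E=\{x\in F\mid E\subseteq R(x)\}$. This is a stable extension in the sense of
Dung \cite{dung} of the graph on $F$ in which $y$ attacks $x$ when $xRy$ fails.

\begin{fact}\label{fact:kernel}
A formula is a sceptical stable consequence of $\Gamma$ iff it contains every
kernel of $\Mod(\Gamma)$. Every closed relation on $W$ is the relation $R$ of
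some named framework.
\end{fact}
\begin{proof}
Put $E_J=\Mod(\Gamma)\cap\bigcap_{j\in J}A_j$ and
$J_E=\{i\mid E\not\subseteq B_i\}$. Then $J$ is stable iff $J=J_{E_J}$, and $E$
is a kernel iff $E=E_{J_E}$. So the kernels are the sets $E_J$ with $J$ stable.
For the second claim, write the complement of the closed relation as a
countable union of clopen rectangles
$(W\setminus A_i)\times(W\setminus B_i)$.
\end{proof}

\section{Infinite Games}\label{sec:games}

A set is $\Pt$ if it is a countable intersection of countable unions of closed
sets, and $\St$ if its complement is $\Pt$. Let
$P\subseteq2^\omega\times\omega^\omega$ and $a\in2^\omega$. In the game $P_a$
two players, I and II, alternately choose natural numbers. Player~I wins the
resulting play $\pi$ iff $(a,\pi)\in P$. Put
\[
\Game P=\{a\mid\text{I has a winning strategy in }P_a\}.
\]
The class $\Game\Pt$ consists of the sets $\Game P$ with $P$ in $\Pt$, and
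$\Game\St$ is defined likewise. A set is \emph{$\Game\Pt$-complete} if it is in
$\Game\Pt$ and every set in $\Game\Pt$ is a continuous preimage of it. We
regard relations $\nc$ as points of $2^{\Lc\times\Lc}\cong2^\omega$.

We use the following classical results. Determinacy is due to Davis
\cite{davis}. For the game quantifier see \cite[Section~6D]{mosch} and
\cite{kechris}.

\begin{fact}\label{fact:games}
\begin{enumerate}
\item In every game with a $\Pt$ or $\St$ winning condition one player has a
winning strategy. Hence $\Game\St$ consists of the complements of the sets in
$\Game\Pt$, and both classes are contained in $\boldsymbol{\Delta}^1_2$.
\item Both classes are closed under continuous preimages and contain all
analytic and all coanalytic sets. They have universal sets, so neither contains
the other.
\end{enumerate}
\end{fact}

Every set in $\Game\Pt$ can also be defined by a $\Pt$ game with moves in
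$\{0,1\}$. Let the player in turn transmit the number $n$ as $1^n0$, ignore the
other player's bits meanwhile, and let a player who never finishes a
transmission lose. That II fails to finish is an $F_\sigma$ condition. That
both always finish is a $G_\delta$ condition, on which decoding is continuous.
So the new game is $\Pt$, and winning strategies of either player carry over to
it.

\section{Translating Inference Operations to Default Assumptions}
\label{sec:post}

Let $C$ map subsets of $\Lc$ to subsets of $\Lc$. Since infinite premise sets
are available, $C$ tells us how any two valuations compare. What it does not
tell us directly is which unranked valuations have to agree on all assumptions.
The idea is to recover this information from limits of ranked pairs.

\begin{definition}
Let $x\prec_C y$ iff $x\ne y$ and $\Mod(C(\Th\{x,y\}))=\{x\}$.
\begin{itemize}
\item A pair is \emph{borderline} if it lies in the topological closure of
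$\prec_C$ but not in $\prec_C$.
\item A pair $(x,y)$ is a \emph{step} if $x\prec_C y$ or $(y,x)$ is borderline.
\item For finite $\Sigma\subseteq\Lc$, a \emph{$\Sigma$-chain} is a finite
sequence of valuations in which each consecutive pair is a step or agrees on
all formulas in $\Sigma$.
\item $x\sqsubseteq y$ iff for every finite $\Sigma$ there is a $\Sigma$-chain
from $x$ to $y$.
\item $\Delta_C$ is the set of formulas $D$ such that $y\in D$ implies $x\in D$
for every step $(x,y)$.
\end{itemize}
\end{definition}

Chains with arbitrarily small jumps are borrowed from topological dynamics
\cite{conley}. Our postulates are the following.
\begin{description}
\item[(P1)] $C(\Gamma)$ contains $\Gamma$, is closed under classical
consequence, is consistent if $\Gamma$ is, and depends only on $\Mod(\Gamma)$.
\item[(P2)] If $\Mod(\Gamma)=\bigcup_{i\in I}\Mod(\Gamma_i)$, for any index set
$I$, then $\bigcap_{i\in I}C(\Gamma_i)\subseteq C(\Gamma)$.
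\item[(P3)] Every $\prec_C$-minimal model of $\Gamma$ is a model of
$C(\Gamma)$.
\item[(P4)] If $x\sqsubseteq v\prec_C w\sqsubseteq y$, then $x\prec_C y$.
\end{description}
(P2) is an infinitary form of Or, and (P3) is the Condorcet condition of choice
theory. The operation induced by any smooth order satisfies (P1)--(P3). It is
the strong transitivity condition (P4) that singles out default assumptions.

\begin{theo}\label{thm:post}
An operation $C$ on arbitrary subsets of $\Lc$ is a default-assumption
operation iff it satisfies (P1)--(P4). In that case $\Delta_C$ is the largest
set $\Delta\subseteq\Lc$ with $C=C_\Delta$.
\end{theo}

\begin{example}
Take pairwise distinct valuations $x,y,x_n,y_n$ with $x_n\to x$ and $y_n\to y$.
Let $x\prec y$ and $y_n\prec x_n$ for all $n$, with no other comparisons. This
order is smooth. For its operation $y\sqsubseteq x$ holds, so (P4) would give
$x\prec x$.
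\end{example}

\begin{lemma}\label{lem:chain}
$\sqsubseteq$ is the default order of $\Delta_C$.
\end{lemma}
\begin{proof}
If $D\in\Delta_C$, membership in $D$ propagates backwards along every
$\{D\}$-chain. So $x\sqsubseteq y$ implies $x\le_{\Delta_C}y$. Conversely, fix
$y$ and $\Sigma$. The set of points with a $\Sigma$-chain to $y$ is a Boolean
combination of members of $\Sigma$. It contains $y$ and belongs to $\Delta_C$.
Hence it contains every $x\le_{\Delta_C}y$.
\end{proof}

\begin{lemma}\label{lem:strict}
If (P4) holds, then $\prec_C$ is the strict part of $\sqsubseteq$.
\end{lemma}
\begin{proof}
If $x\prec_C y$, then $x\sqsubseteq y$, and $y\sqsubseteq x$ would give
$x\prec_C x$ by (P4).

For the converse, suppose that $x\sqsubseteq y$, $y\not\sqsubseteq x$ and
$x\not\prec_C y$. By Lemma~\ref{lem:chain} there is a $D\in\Delta_C$ with
$x\in D$ and $y\notin D$. Let $H$ be the intersection of the closure of
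$\prec_C$ with $D\times(W\setminus D)$. This set is compact and has two further
properties.

First, $H\subseteq{\prec_C}$. Indeed, if $(v,w)$ is borderline and $v\in D$,
then $(w,v)$ is a step, so $w\in D$. Second, every step $(v,w)$ with $v\in D$
and $w\notin D$ lies in $H$. Otherwise $(w,v)$ would be borderline. As
$\sqsubseteq$ is closed and contains $\prec_C$, we would get $w\sqsubseteq v$
and hence $w\in D$.

Let $M=\{z\mid x\sqsubseteq z\sqsubseteq y\}$. By (P4) no two points of $M$ are
related by $\prec_C$, so $H$ misses $M\times M$. The set $M$ is the
intersection of all sets $E\setminus F$ with $E,F\in\Delta_C$, $y\in E$ and
$x\notin F$. This family is closed under finite intersections. By compactness
it has a member $N=E\setminus F$ such that $H$ misses $N\times N$. Put
\[
G=(E\cap F)\cup(N\setminus D).
\]
Let $(v,w)$ be a step with $w\in G$. Then $v\in E$. If $v\in F$, then $v\in G$.
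If not, then $w\notin F$ too, so $v\in N$ and $w\in N\setminus D$. Since
$(v,w)\notin H$, we get $v\notin D$, and again $v\in G$. Thus $G\in\Delta_C$.
But $y\in G$ and $x\notin G$, which contradicts $x\sqsubseteq y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:post}]
Let $C=C_\Delta$. By Fact~\ref{fact:order}.1, $\prec_C$ equals $<_\Delta$, and
(P1) and (P3) hold. A minimal point of a union is minimal in each member that
contains it, which gives (P2). Since $\le_\Delta$ is closed, the two points of
a borderline pair are equivalent. So every step lies in $\le_\Delta$, that is,
$\Delta\subseteq\Delta_C$. By Lemma~\ref{lem:chain}, $\sqsubseteq$ is contained
in $\le_\Delta$, and (P4) follows.

Now assume (P1)--(P4). By the two lemmas and Fact~\ref{fact:order}.1, $\prec_C$
is smooth and induces $C_{\Delta_C}$. Let $F=\Mod(\Gamma)$. By (P3), each
$A\in C(\Gamma)$ contains $\min F$. Conversely, let $\min F\subseteq A$. By
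smoothness, $F$ is a union of sets $\{x,y\}$ where $x\in\min F$ and either
$x=y$ or $x\prec_C y$. By (P1) and the definition of $\prec_C$ we have
$A\in C(\Th\{x,y\})$ for each of them. So $A\in C(\Gamma)$ by (P2). Hence
$C=C_{\Delta_C}$, and the first paragraph shows that $\Delta_C$ is largest.
\end{proof}

\section{Translating Default Assumptions to Games}\label{sec:dial}

With single premises, two valuations can no longer be compared directly. We use
a dialogue instead. Proponent puts forward assumptions one at a time, and
Opponent describes a case by saying which of them hold in it. Proponent may
adapt later assumptions to this description, and at the end he has to account
only for the case described. The point of the theorem below is that his
different answers to different cases can be combined into one set of
assumptions.

\begin{definition}
A relation $\nc$ is \emph{regular} if it is invariant under classical
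equivalence on both sides, $A\nc B$ is always equivalent to
$A\nc A\rightarrow B$, and $\top\nc\bot$ fails. For formulas $V\subseteq U$,
the pair $(U,V)$ is \emph{excluded} if $U\nc\neg V$, and \emph{admitted}
otherwise.
\end{definition}

Every relation in $\DA$ is regular. For regular $\nc$ we have $A\nc B$ iff
$(A,A\setminus B)$ is excluded. So $\Delta$ represents $\nc$ iff $V$ misses
$\min U$ for each excluded pair $(U,V)$ and meets $\min U$ for each admitted
pair, where minimality refers to $\le_\Delta$.

\begin{definition}[Dialogue]
Let $\nc$ be regular. Round $n=0,1,\dots$ starts with a consistent formula
$N_n$, the \emph{cell}, where $N_0=W$.
\begin{itemize}
\item If $n$ is even, Proponent chooses any formula $D_n$.
\item If $n$ is odd, Opponent \emph{challenges} with an admitted pair $(U,V)$.
Proponent chooses a formula $D_n$ and an admitted pair $(U',V')$ with
$U\subseteq U'$ and $\emptyset\ne V'\subseteq V$, such that one of the
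following holds:
\begin{description}
\item[(in)] $V'\subseteq N_n\cap D_n$ and $D_n\cap U\subseteq N_n$;
\item[(out)] $V'\cap N_n=\emptyset$, $D_n\cap U=\emptyset$ and
$N_n\setminus D_n\subseteq U'$.
\end{description}
If he has no such answer, he loses.
\end{itemize}
Opponent ends the round by \emph{accepting} $D_n$, so that
$N_{n+1}=N_n\cap D_n$, or by \emph{rejecting} it, so that
$N_{n+1}=N_n\setminus D_n$. She must keep the cell nonempty.

Let $\Theta$ be the set of formulas accepted in an infinite play. Proponent
wins iff for every excluded pair $(U,V)$ with
$V\cap\bigcap_nN_n\ne\emptyset$ there is a rejected $D_k$ such that
$\Theta\cup\{U,D_k\}$ is consistent.
\end{definition}

\begin{theo}\label{thm:dial}
A relation ${\nc}\subseteq\Lc\times\Lc$ is in $\DA$ iff it is regular and
Proponent has a winning strategy in its dialogue.
\end{theo}

We prove the two directions separately.

\begin{lemma}\label{lem:sound}
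If ${\nc}\in\DA$, Proponent has a winning strategy.
\end{lemma}
\begin{proof}
Let $\le$ be a default order that induces $\nc$. Proponent plays only clopen
down-sets, and lists all of them in the even rounds. Every cell is then a union
of equivalence classes.

Given a challenge $(U,V)$ at the cell $N$, he picks $b\in V\cap\min U$. Suppose
$b\in N$. All points of $U\cap{\downarrow}b$ are equivalent to $b$ and hence
lie in $N$. By Fact~\ref{fact:order}.2 there is a clopen down-set $D\ni b$ that
misses $U\setminus N$. Then $D$ and $(U,V\cap N\cap D)$ satisfy (in).

Suppose $b\notin N$. All points of the closed set $N\cap{\downarrow}b$ are
strictly below $b$, so no point of $U$ is $\le$ one of them. Hence there is a
clopen down-set $D\supseteq N\cap{\downarrow}b$ that misses $U$. The point $b$
is still minimal in $U'=U\cup(N\setminus D)$. So $D$ and $(U',V\setminus N)$
satisfy (out). In both cases $b$ shows that the new pair is admitted.

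Finally, let $(U,V)$ be excluded and $y\in V\cap\bigcap_nN_n$. The accepted
formulas are exactly the clopen down-sets containing $y$. There is an $x\in U$
with $x<y$. It satisfies all accepted formulas and some rejected one.
\end{proof}

\begin{lemma}\label{lem:glue}
If $\nc$ is regular and Proponent has a winning strategy, then ${\nc}\in\DA$.
\end{lemma}
\begin{proof}
We build a tree of positions in which Proponent follows his strategy. The nodes
on level $n$ are positions at the start of round $n$. At each node on an odd
level we fix one challenge, as explained below. The children of a node
correspond to Opponent's legal decisions to accept or reject. Thus the cells on
each level partition $W$, and each valuation $y$ determines a branch $\pi(y)$.
We order each level lexicographically, with acceptance before rejection.

\emph{The challenges.} There are countably many admitted pairs, and $(W,W)$ is
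one of them. Distribute the odd levels among them so that each receives
infinitely many. Each admitted pair has a \emph{current version}, initially the
pair itself.

Consider an odd level. Let $N^1,\dots,N^q$ be its cells in increasing order,
and let $(U^1,V^1)$ be the current version of the pair to which it is assigned.
Challenge the first node with $(U^1,V^1)$. In general, let $D^i$ and
$(U^{i+1},V^{i+1})$ be the answer at the $i$th node. If it is of type (out),
challenge the next node with $(U^{i+1},V^{i+1})$. After $i$ answers of type
(out), the nonempty set $V^{i+1}$ misses $N^1\cup\dots\cup N^i$. So an answer
of type (in) eventually occurs, say at the $r$th node. Make
$(U^{r+1},V^{r+1})$ the new current version, and challenge the remaining nodes
with $(W,W)$. The formula
\[
D^*=\bigcup_{i\le r}(D^i\cap N^i)
\]
then satisfies
\begin{equation}\label{eq:star}
V^{r+1}\subseteq D^*\cap N^r\qquad\text{and}\qquad D^*\cap U^1\subseteq N^r.
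\end{equation}

\emph{The assumptions.} Let $x\trianglelefteq y$ iff $x$ satisfies all formulas
accepted in $\pi(y)$. Let $\Delta$ be the set of formulas $D$ such that
$x\trianglelefteq y\in D$ implies $x\in D$. Write $\le$ for $\le_\Delta$. It
contains $\trianglelefteq$, so valuations with the same branch are equivalent.

Suppose $x\trianglelefteq y$ and $\pi(x)\ne\pi(y)$. The formula played where
the branches split is true at exactly one of $x,y$. It cannot be true only at
$y$, so $\pi(x)$ precedes $\pi(y)$. Consequently, on each level, the union of
any initial segment of cells belongs to $\Delta$. It follows that
\begin{equation}\label{eq:strict}
x\trianglelefteq y\text{ and }\pi(x)\ne\pi(y)\quad\text{imply}\quad x<y.
\end{equation}

Each $D^*$ also belongs to $\Delta$. To see this, let
$x\trianglelefteq y\in D^i\cap N^i$ with $i\le r$. Then $D^i$ is accepted in
$\pi(y)$, so $x\in D^i$. Moreover $x\in N^j$ for some $j\le i$. Assume
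$x\notin D^j$. Then $j<i$, and (out) gives
$x\in N^j\setminus D^j\subseteq U^{j+1}\subseteq U^i$. But both types of answer
ensure $D^i\cap U^i\subseteq N^i$, a contradiction. So
$x\in D^j\cap N^j\subseteq D^*$.

\emph{Excluded pairs.} Let $(U,V)$ be excluded and $y\in V$. Proponent wins
$\pi(y)$, so some $x\in U$ satisfies all formulas accepted in $\pi(y)$ and a
rejected one. By \eqref{eq:strict}, $x<y$. Hence $V$ misses $\min U$.

\emph{Admitted pairs.} Let $(U,V)$ be admitted. The second components of its
successive versions form a decreasing sequence of nonempty compact sets. Let
$b\in V$ lie in all of them, and suppose $x\in U$ and $x\le b$. On each level
assigned to $(U,V)$ we have $b\in D^*$, hence $x\in D^*\cap U^1$. By
\eqref{eq:star}, $x$ and $b$ lie in the same cell of that level. There are
infinitely many such levels, so $\pi(x)=\pi(b)$, and $x$ is equivalent to $b$.
Hence $b\in V\cap\min U$.
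\end{proof}

Theorem~\ref{thm:dial} follows from Lemmas~\ref{lem:sound} and~\ref{lem:glue}.

\begin{corol}\label{cor:upper}
$\DA$ belongs to $\Game\Pt$.
\end{corol}
\begin{proof}
Moves can be coded by natural numbers, and we let the first player who makes an
illegal move lose. Regularity is a closed condition on $\nc$. The legality of
any one move is a clopen condition on $\nc$ and the play. For fixed $U,V,k$,
both $V\cap\bigcap_nN_n\ne\emptyset$ and the consistency of
$\Theta\cup\{U,D_k\}$ are closed conditions on the play, by compactness. So the
requirement for one pair $(U,V)$ is $F_\sigma$, and the winning condition is
$\Pt$ jointly in $\nc$ and the play.
\end{proof}

\section{Translating Games to Default Assumptions}\label{sec:hard}

This section shows that the upper bound is exact.

\begin{theo}\label{thm:main}
For classical propositional logic with countably infinitely many atoms, $\DA$
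is $\Game\Pt$-complete. More precisely, $\DA\in\Game\Pt$, and for each
$S\in\Game\Pt$ there is a continuous map $a\mapsto{\nc_a}$ such that every
$\nc_a$ is induced by a smooth order on $W$, and $a\in S$ iff
${\nc_a}\in\DA$.
\end{theo}

The idea is as follows. Over each strategy of player~II we place a compact set
of possible replies of player~I. Any representing default order has a minimal
class in this set. The relation $\nc_a$ requires certain points to have
predecessors, and it restricts where these can lie. For a minimal class, the
requirements can be met only if some reply beats the strategy. Conversely, a
winning strategy for I selects successful replies continuously, and this is
enough to construct a default order.

\subsection*{The construction}

Let $S=\Game P$, where $P\subseteq2^\omega\times2^\omega$ is $\Pt$ and moves
are binary. Let $T$ be the compact space of strategies of II. For
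$v\in2^\omega$ and $\tau\in T$, let $v*\tau$ be the play in which I makes the
moves $v$ and II follows $\tau$. Put $X=\{0,1,\#\}^\omega$, where $\#$ is read
as an instruction to start again, and
\[
Q=\{(c,\tau,x)\mid x=\rho\#v\text{ for some finite word }\rho
\text{ and some }v\in2^\omega\text{ with }(c,v*\tau)\in P\}.
\]
Having a last $\#$ is an $F_\sigma$ condition, and having it at a given
position is closed. So $Q$ is $\Pt$. Write $Q=\bigcap_i\bigcup_jK_{i,j}$ with
closed sets $K_{i,j}$.

Let $\omega+1$ carry its compact order topology, and put
\[
Y=2^\omega\times T\times(\omega+1)^{\omega^{<\omega}}.
\]
We write $y=(c,\tau,d)$ for points of $Y$ and $\beta=(y,x)$ for points of
$Y\times X$. For $u\in\omega^{<\omega}$ define the closed set
\[
F_u=\{(y,x)\mid(c,\tau,x)\in K_{i,u(i)}\text{ for all }i<|u|\}.
\]
Thus $F_\emptyset=Y\times X$ and $F_{uj}\subseteq F_u$, where $uj$ is $u$
followed by $j$.

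\paragraph{Labels.}
We use countably many labels, each with a closed \emph{domain} in $Y\times X$.
The \emph{core} labels are $o$ and $e_u$, with domain $Y\times X$, and $p_u$,
with domain $F_u$. The remaining labels are listed below, where
$u\in\omega^{<\omega}$ and $j,n\in\omega$.
\[
\begin{array}{l|ccc|cc|cc}
\text{label}&l_{u,n}&m_{u,n}&r_{u,n}&s_{u,n}&t_{u,n}&f_{u,n}&h_{u,j,n}\\ \hline
\text{domain}&F_u&F_u&F_u&Y\times X&Y\times X&Y\times X&F_{uj}\\
\text{limit as }n\to\infty&e_u&p_u&o&o&e_u&e_u&e_u
\end{array}
\]
The sequences $(l_{u,n},m_{u,n},r_{u,n})$ and $(s_{u,n},t_{u,n})$ are called
\emph{links}. The labels $f_{u,n}$ and $h_{u,j,n}$ are called \emph{helpers}.

To fix the topology, let $Z_u$ be the one-point compactification, by $e_u$, of
the discrete set of all labels $l_{u,n}$, $t_{u,n}$, $f_{u,n}$, $h_{u,j,n}$
with first index $u$. Let $Z'_u$ be the one-point compactification of
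$\{m_{u,n}\mid n\in\omega\}$ by $p_u$. Let $Z$ be the one-point
compactification, by $o$, of the disjoint sum of all $Z_u$, all $Z'_u$ and all
singletons $\{r_{u,n}\}$, $\{s_{u,n}\}$. The non-isolated points of $Z$ are
exactly the core labels.

\paragraph{The space.}
The set $W_0=\{(\beta,z)\mid\beta\text{ is in the domain of }z\}$ is closed in
$Y\times X\times Z$. Take the disjoint sum of $W_0$ and the one-point
compactification, by a point $\infty$, of a disjoint sum of Cantor sets
$C_0,C_1,\dots$. The result is compact, metrisable and zero-dimensional. It has
no isolated points, since no domain restricts the coordinate $d$. By Brouwer's
theorem \cite[7.4]{kechris} we may identify it with $W$. Nothing so far depends
on $a$.

\paragraph{The order.}
Fix $a\in2^\omega$. At $y=(c,\tau,d)$,
\begin{itemize}
\item $f_{u,n}$ is \emph{permitted} iff $c\res n\ne a\res n$;
\item $h_{u,j,n}$ is \emph{permitted} iff $d(uj)\le n$ or $d(uj)=\omega$.
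\end{itemize}
Each helper is permitted on a closed subset of $Y$. Let $O_0,O_1,\dots$ list
the clopen subsets of $Y$, with $\emptyset$ occurring infinitely often. Let
$L_k$ be the set of all $(y,x,z)\in W_0$ such that $y\in O_k$ and $z$ is either
a core label or a helper permitted somewhere in $O_k$. The set $L_k$ is closed.

\begin{definition}
The relation $\prec_a$ consists of the following pairs:
\begin{enumerate}
\item $(\beta,z)\prec_a(\beta,z')$ if $z$ occurs before $z'$ in a link;
\item $(\beta,e_u)\prec_a(\beta,p_u)$ for $\beta\in F_u$;
\item $w\prec_a w'$ for $w\in L_k$ and $w'\in C_k$;
\item $w\prec_a\infty$ for $w\ne\infty$.
\end{enumerate}
\end{definition}
This is a strict partial order whose chains have at most four elements, so it
is smooth. Let $\nc_a$ be the relation it induces.

\subsection*{Adequacy of the construction}

\begin{lemma}\label{lem:cont}
The map $a\mapsto{\nc_a}$ is continuous.
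\end{lemma}
\begin{proof}
We have $A\nc_aB$ iff every point of $A\setminus B$ has a $\prec_a$-predecessor
in $A$. If $\infty\in A\setminus B$, then $A\setminus B$ contains some $C_k$
with $O_k=\emptyset$, and the condition fails for all $a$. Otherwise
$A\setminus B$ meets only finitely many $C_k$, and $a$ matters only for whether
$A$ meets the corresponding sets $L_k$. If $A$ contains a point over $O_k$ with
a core label, it meets $L_k$ for all $a$. If it does not, then by compactness
only finitely many labels occur in $A$ over $O_k$. Whether they are permitted
somewhere in $O_k$ depends on finitely many bits of $a$.
\end{proof}

\begin{lemma}\label{lem:win}
If $a\in S$, then ${\nc_a}\in\DA$.
\end{lemma}
\begin{proof}
Fix a winning strategy for I in $P_a$. Let $v_\tau$ be the sequence of its
moves against $\tau$. This depends continuously on $\tau$.

\emph{Ordering the replies.} Given $\tau$, we recommend a next letter for each
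finite word over $\{0,1,\#\}$. If the word has the form
$\rho\#(v_\tau\res k)$ with $k\ge0$, the recommendation is $v_\tau(k)$.
Otherwise it is $\#$. After each word, put the recommended letter first and the
other two in a fixed order. Let $\le_\tau$ be the resulting lexicographic order
on $X$. For each $n$, the corresponding order on words of length $n$ is locally
constant in $\tau$.

If $x$ departs from the recommendation infinitely often, it is a limit of
points $x'<_\tau x$. Otherwise $x=\rho\#v_\tau$ for some $\rho$. Hence
\begin{equation}\label{eq:alt}
\text{for each }x\in X:\quad x\text{ is a limit of points }x'<_\tau x,
\quad\text{or}\quad(a,\tau,x)\in Q.
\end{equation}

\emph{The default order.} Let $\le$ consist of the identity and the following
pairs:
\begin{itemize}
\item the pairs in clauses 1 and 4 of the definition of $\prec_a$;
\item $(y,x,z)\le(y,x',z')$ if $y=(c,\tau,d)$, $x\le_\tau x'$, $z'$ is a core
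label, and $z$ is a core label or a helper permitted at $y$;
\item $w\le w'$ for $w\in L_k\cup C_k$ and $w'\in C_k$.
\end{itemize}
Each $L_k$ is downward closed under these pairs, and $\le$ is transitive. We
check the condition of Fact~\ref{fact:order}.3.

If $w=(\beta,z)$ and $z$ is isolated, then ${\downarrow}w=\{\beta\}\times Z_*$
for a finite set $Z_*$ of isolated labels. The sets $W_0\cap(N\times Z_*)$, for
clopen $N\ni\beta$, are clopen down-sets with intersection ${\downarrow}w$.

Let $w=(y,x,z)$ have a core label. Choose $n\in\omega$ and a finite set $Z_*$
made up of entire links and of helpers not permitted at $y$. Choose a clopen
$O\ni y$ on which the order of words of length $n$ is constant and no helper in
$Z_*$ is permitted. Then
\[
W_0\cap\bigl(O\times\{x'\mid x'\res n\le_\tau x\res n\}\times
(Z\setminus Z_*)\bigr)
\]
is a clopen down-set. The intersection of these sets over all choices is
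${\downarrow}w$.

For $w\in C_k$ we have ${\downarrow}w=L_k\cup C_k$. Given a point outside this
set, the previous cases and compactness provide a clopen down-set in $W_0$ that
contains $L_k$ and avoids the point. Its union with $C_k$ is again a clopen
down-set. Finally, ${\downarrow}\infty=W$. So $\le$ is a default order.

\emph{The induced relation.} Let $V\subseteq A$ be clopen. We show that all
points of $V$ have a $\prec_a$-predecessor in $A$ iff all have a
$<$-predecessor in $A$. If $V$ contains a point labelled $o$ or $e_u$, it
contains one labelled $s_{u,n}$ or $f_{u,n}$ for some $u,n$. Such a point has
no predecessor in either order, so both statements fail.

Assume that $V$ contains no point labelled $o$ or $e_u$. Points without a core
label have the same predecessors in both orders. We may thus assume that those
in $V$ all have predecessors in $A$. It remains to show that each
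$(\beta,p_u)\in V$ then has a predecessor in $A$ in both orders.

For large $n$ we have $(\beta,m_{u,n})\in V$, and hence
$(\beta,l_{u,n})\in A$. As $A$ is closed, it contains the
$\prec_a$-predecessor $(\beta,e_u)$. As $A$ is open, it now suffices to show
that $(\beta,e_u)$ is a limit of points $w<(\beta,p_u)$. Write $\beta=(y,x)$
and $y=(c,\tau,d)$. By \eqref{eq:alt} one of three cases applies.
\begin{itemize}
\item If $c\ne a$, take the points $(\beta,f_{u,n})$ for large $n$.
\item If $x$ is a limit of points $x'<_\tau x$, take the points $(y,x',e_u)$.
\item If $(c,\tau,x)\in Q$, then $\beta\in F_u$ implies $\beta\in F_{uj}$ for
some $j$. Whatever the value of $d(uj)$, the helper $h_{u,j,n}$ is permitted at
$y$ for all large $n$. Take the points $(\beta,h_{u,j,n})$.\qedhere
\end{itemize}
\end{proof}

For the other direction we first record what $\nc_a$ forces on any
representation.

\begin{lemma}\label{lem:forced}
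Let $\le$ be a default order that induces $\nc_a$.
\begin{enumerate}
\item $(\beta,o)\le(\beta,e_u)$ for all $\beta$ and $u$.
\item If $\beta\in F_u$, some point $w<(\beta,o)$ has its label in $Z_u$.
\item If $w<(y,x,o)$, then $w=(y,x',z)$ for some $x'$, where $z$ is a core
label or a helper permitted at $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a clopen $U$ \emph{dominates} a clopen $V$ if every point of $V$ has a
predecessor in $U$. By Fact~\ref{fact:dom} it makes no difference whether we
use $\prec_a$ or $<$.

Ad 1. Let $z$ occur before $z'$ in a link, and let $\beta$ be in their common
domain. For every clopen $N\ni\beta$, the set $W_0\cap(N\times\{z\})$ dominates
$W_0\cap(N\times\{z'\})$. Since $\le$ is closed, $(\beta,z)\le(\beta,z')$.
Apply this to $s_{u,n}$ and $t_{u,n}$ and let $n\to\infty$.

Ad 2. Using $m_{u,n}$ and $r_{u,n}$ in the same way, we get
$(\beta,p_u)\le(\beta,o)$. Moreover, the clopen set of points with label in
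$Z_u$ dominates the clopen set of points with label in $Z'_u$. So
$(\beta,p_u)$ has a $<$-predecessor with label in $Z_u$.

Ad 3. Let $y\in O_k$. Then $(y,x,o)\in L_k$, so each clopen neighbourhood of
$(y,x,o)$ dominates $C_k$. By closedness of $\le$, we get $(y,x,o)\le w'$, and
hence $w<w'$, for all $w'\in C_k$. Therefore each clopen neighbourhood of $w$
dominates $C_k$ and so meets $L_k$. As $L_k$ is closed, $w\in L_k$. This holds
for every clopen neighbourhood $O_k$ of $y$. The claim follows because each
helper is permitted on a closed set.
\end{proof}

\begin{lemma}\label{lem:lose}
If ${\nc_a}\in\DA$, then $a\in S$.
\end{lemma}
\begin{proof}
Let $\Delta=\{D_0,D_1,\dots\}$ represent $\nc_a$, where we may add $\top$ and
allow repetitions. Write $\le$ for $\le_\Delta$. Fix $\tau\in T$. We show that
$\tau$ is not a winning strategy for II in $P_a$. By determinacy this proves
the lemma.

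\emph{A closed choice of minimal classes.} Put $E_0=Y\times X$ and
$E'_n=\{\beta\in E_n\mid(\beta,o)\in D_n\}$. Let the section of $E_{n+1}$ at
$y$ be that of $E'_n$ if the latter is nonempty, and that of $E_n$ otherwise.
The projection onto $Y$ preserves clopen sets, so all $E_n$ are clopen. Hence
$E=\bigcap_nE_n$ is closed and has nonempty sections. Points in one section of
$E$, when labelled $o$, agree on every $D_n$. By induction on $n$ we also get
\begin{equation}\label{eq:min}
\text{if }(y,x)\in E\text{ and }(y,x',o)\le(y,x,o),\text{ then }(y,x')\in E.
\end{equation}
In particular, the inequality in \eqref{eq:min} cannot be strict.

Write $y_d=(a,\tau,d)$. Call $u$ \emph{alive at} $d$ if $E\cap F_u$ contains a
point $(y_d,x)$. For each $u$ this is a closed condition on $d$. Call
$h_{u,j,n}$ \emph{used at} $d$ if there are $x,x'$ with $(y_d,x)\in E$,
$(y_d,x')\in F_{uj}$ and $(y_d,x',h_{u,j,n})\le(y_d,x,o)$.

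\emph{Claim.} If $uj$ is not alive at $d$, there are a neighbourhood $O$ of $d$
and an $M\in\omega$ such that no $h_{u,j,n}$ with $n\ge M$ is used at any point
of $O$.

Otherwise there are $d_i\to d$ and $n_i\to\infty$ such that $h_{u,j,n_i}$ is
used at $d_i$. Pass to a subsequence along which the witnesses converge, to $x$
and $x'$. Then $(y_d,x)\in E$, $(y_d,x')\in F_{uj}$ and
$(y_d,x',e_u)\le(y_d,x,o)$. By Lemma~\ref{lem:forced}.1 and \eqref{eq:min},
$(y_d,x')\in E$. So $uj$ is alive at $d$. This proves the claim.

\emph{The choice of $d$.} Start with the constant function $d^0=\omega$ and let
$O^0$ be the whole space of functions $d$. Consider each sequence $uj$ at
infinitely many stages. Suppose that at stage $k$ we consider $uj$, that
$d^k(uj)=\omega$, and that $uj$ is not alive at $d^k$. Take $M$ and a clopen
neighbourhood $O^{k+1}\subseteq O^k$ of $d^k$ as in the claim. Obtain $d^{k+1}$
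by changing the value at $uj$ to a natural number $\ge M$, so large that
$d^{k+1}\in O^{k+1}$. At all other stages change nothing.

Each coordinate changes at most once, so the $d^k$ converge to some $d$, which
lies in every $O^k$. If $d(uj)=\omega$, then $uj$ is alive at infinitely many
$d^k$, and hence at $d$. If $d(uj)<\omega$, then no $h_{u,j,n}$ with
$n\ge d(uj)$ is used at $d$. Together:
\begin{equation}\label{eq:alive}
\text{if }h_{u,j,n}\text{ is permitted at }y_d\text{ and used at }d,
\text{ then }uj\text{ is alive at }d.
\end{equation}

\emph{A reply to $\tau$.} The empty sequence is alive at $d$. Suppose that $u$
is alive, with $(y_d,x)\in E\cap F_u$. By items 2 and 3 of
Lemma~\ref{lem:forced} there is a point $(y_d,x',z)<(y_d,x,o)$, where $z$ is
$e_u$ or a helper in $Z_u$ that is permitted at $y_d$. The case $z=e_u$ is
impossible by Lemma~\ref{lem:forced}.1 and the remark after \eqref{eq:min}. No
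$f_{u,n}$ is permitted at $y_d$, whose first coordinate is $a$. So
$z=h_{u,j,n}$ for some $j,n$, and $uj$ is alive by \eqref{eq:alive}.

We obtain a $g\in\omega^\omega$ all of whose initial segments are alive at $d$.
By compactness of $X$ there is an $x$ with $(y_d,x)\in F_{g\res i}$ for all
$i$. Then $(a,\tau,x)\in\bigcap_iK_{i,g(i)}\subseteq Q$. So
$(a,v*\tau)\in P$ for some $v$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bound is Corollary~\ref{cor:upper}. The reduction is given by
Lemmas~\ref{lem:cont}, \ref{lem:win} and~\ref{lem:lose}.
\end{proof}

Fact~\ref{fact:games} now shows that the dialogue cannot be replaced by a game
of a lower Borel class.

\begin{corol}\label{cor:opt}
$\DA$ is $\boldsymbol{\Delta}^1_2$, but it is not in $\Game\St$. In particular
it is neither analytic nor coanalytic, and it is not definable by a game with
natural numbers as moves whose winning condition is $F_\sigma$ or $G_\delta$
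jointly in the relation and the play.
\end{corol}

\section{Translating Assumption-Based Argumentation to Adaptive Logic}
\label{sec:abaal}

In \cite[Section~8]{hs}, stable reasoning in frameworks whose naive sets are
all stable is translated to an AL with a three-valued core logic. Here we keep
the core logic classical and the language fixed, and ask which named frameworks
are ALs. Three necessary conditions follow from Fact~\ref{fact:order}.1:
\begin{description}
\item[Or:] if $A\nc D$ and $B\nc D$, then $A\vee B\nc D$;
\item[Cautious Monotonicity:] if $A\nc B$ and $A\nc D$, then $A\wedge B\nc D$;
\item[Consistency Preservation:] if $A\nc\bot$, then $A\vdash\bot$.
\end{description}

\begin{theo}\label{thm:aba}
Consider named frameworks under sceptical stable semantics.
\begin{enumerate}
\item A framework with finitely many assumptions defines a default-assumption
operation iff its single-premise relation satisfies Or, Cautious Monotonicity
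and Consistency Preservation.
\item Each relation $\nc_a$ constructed for Theorem~\ref{thm:main} is the
single-premise relation of a framework with countably many assumptions whose
operation on all premise sets is induced by a smooth order.
\end{enumerate}
\end{theo}

For a relation $R$, let $x\prec y$ iff $xRy$ and not $yRx$. A \emph{clique} is
a set $E$ with $E\times E\subseteq R$. Note that $R$ is symmetric on $\min F$,
for every $F$.

\begin{lemma}\label{lem:trace}
Suppose that $R$ is reflexive, that $\prec$ is a smooth order, and that
$x\prec y$ implies $R(y)\subseteq R(x)$. Then the union of the kernels of any
closed set $F$ is $\min F$.
\end{lemma}
\begin{proof}
Let $E$ be a kernel and $y\in E$. If $x\in F$ and $x\prec y$, then
$E\subseteq R(y)\subseteq R(x)$. So $x\in E$ and $yRx$, a contradiction.

Conversely, any point of $\min F$ lies in a maximal clique $E$ within $\min F$.
Let $y\in F$ with $E\subseteq R(y)$. If $y$ is minimal, then $y\in E$ by
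symmetry and maximality. Otherwise take $x\in\min F$ with $x\prec y$. Then
$E\subseteq R(x)$, so $x\in E$ and $yRx$, a contradiction. Thus $E$ is a
kernel.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:aba}]
Ad 1. We prove sufficiency. The relation $R$ depends only on the finitely many
atoms that occur in the framework. The kernels of a closed set $F$ are the
preimages in $F$ of the kernels of its projection to these atoms. So we may
work with the finite set of valuations of these atoms, where every subset is a
formula. Let $\mu(F)$ be the union of the kernels of $F$.

Consistency Preservation for singletons makes $R$ reflexive. If $x\prec y$,
then $\mu(\{x,y\})=\{x\}$. If moreover $x,y\in F$, then Or gives
$\mu(F)\subseteq\mu(\{x,y\})\cup\mu(F\setminus\{y\})$, so $y\notin\mu(F)$.
Hence $\mu(F)\subseteq\min F$. The maximal cliques within $\min F$ are kernels
of $\min F$, so $\mu(\min F)=\min F$. By Cautious Monotonicity,
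$\mu(F)\subseteq G\subseteq F$ implies $\mu(G)\subseteq\mu(F)$. With
$G=\min F$ we get $\mu(F)=\min F$.

If $x\prec y\prec z$, then $\mu(\{x,y,z\})\subseteq\{x\}$. So
$\mu(\{x,z\})\subseteq\{x\}$, which means $x\prec z$. Thus $\prec$ is a strict
partial order. We are now in the situation of \cite{freund}, and the formulas
defining the down-sets of $\prec$ form a representing set of assumptions.

Ad 2. Let $R$ consist of $\prec_a$, the identity, and the pairs between
$(\beta,o)$ and each of $(\beta,e_u)$ and $(\beta,p_u)$, in both directions.
The asymmetric part of $R$ is $\prec_a$.

The relation $R$ is closed. For fixed $u$, the pairs of labels from links
converge to $(e_u,p_u)$, $(p_u,o)$, $(e_u,o)$ or $(o,e_u)$. Pairs of labels
with pairwise distinct indices $u$ converge to $(o,o)$. The sets
$L_k\times C_k$ are closed, and as $k\to\infty$ they accumulate only in
$W\times\{\infty\}$.

Let $w\prec_aw'$ and $w'Rw''$. If $w''=w'$ or $w'\prec_aw''$, then $wRw''$.
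Otherwise $w'$ has a core label. As it has a predecessor, we must have
$w'=(\beta,p_u)$, $w=(\beta,e_u)$ and $w''=(\beta,o)$. Again $wRw''$. The claim
now follows from Fact~\ref{fact:kernel} and Lemma~\ref{lem:trace}.
\end{proof}

\section{Conclusion}

We have located default assumptions, and with them minimal abnormality ALs over
classical propositional logic, among the preferential systems. For operations
on arbitrary premise sets, what separates them from other smooth orders on
valuations is the transitivity condition (P4). For single premises,
representability is a $\Game\Pt$-complete property. By determinacy, every
regular relation that is not representable has a witness to this fact, namely a
winning strategy for Opponent.

The results also bear on the transfer of meta-theory between ALs and
argumentation proposed in \cite{hs}. A finite named framework that satisfies
the three rules of Section~\ref{sec:abaal} under sceptical stable semantics is
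an AL, and so it has all properties of the consequence operations of ALs. For
infinite frameworks, even a smooth preferential model leaves the question as
hard as finding the winner of an arbitrary $\Pt$ game.

We have treated only the minimal abnormality strategy, without priorities and
without auxiliary atoms. The corresponding questions for reliability, normal
selections and lexicographic ALs are not settled here.

\end{document}
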